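# Monte Carlo Error Makes Myopic Sampling Rate-Optimal for Contextual Selection

Claude

*Autonomous unpublished manuscript*

## 1. Selection with Covariates

- The performances $\theta_1(x),\dots,\theta_M(x)$ of $M$ alternatives depend on covariates $x$. We have $N$ noisy samples with which to learn the best alternative for every $x$.
- Zhang (2019), in joint work published as Ding et al. (2022), proves that the myopic Bayesian strategy is consistent, but gives no rate.
- The strategy maximizes an integral over the covariates, which in practice must be simulated.
- **Goal:** determine how close an implementable myopic strategy comes to the best strategy, and how accurately the integral should be computed.

We replace the integral by a sum over $K$ fresh random covariates. Let $\mathrm{OC}^*$ be the smallest expected opportunity cost of any strategy with $N$ samples.

- **Few draws are optimal.** If $K$ cycles through $1,2,4,\dots,\sqrt N$, the strategy attains $\mathrm{OC}^*$ up to logarithmic factors. This holds for all Matérn and Gaussian kernels, in every dimension and for every $M$.
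- **Many draws are harmful.** For smooth priors, $M\ge3$ and fixed $K$, there is a sharp transition at $K\approx1/\mathrm{OC}^*$. Below it the cost decays polynomially. Above it the cost decays more slowly than every power of $N$.

## 2. Related Literature

- Knowledge gradient with covariates
  - Ding et al. (2022) and Pearce and Branke (2018) extend the rule of Frazier et al. (2008).
  - Pearce and Branke already evaluate the integral by Monte Carlo. Our contribution is the analysis of this device and the choice of $K$.
  - Bect et al. (2019) prove consistency for a broad class of one-step strategies, without rates.
- Sample average approximation
  - Kleywegt et al. (2002) and Balandat et al. (2020) justify it by convergence to the exact criterion. Here that limit is the regime to avoid.
- Rates without covariates
  - Ryzhov (2016) derives sampling rates of improvement-based rules for finitely many alternatives. Wang et al. (2026) give rates for expected improvement on a continuous domain.
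  - Frazier and Powell (2010) explain why one-sample values can understate the value of information.
- Nonparametric active learning
  - See Castro and Nowak (2008), Minsker (2012) and Locatelli et al. (2017).
  - Our optimal exponent equals the minimax exponent for Hölder regression functions with margin exponent one. The last two papers attain such rates with purpose-built elimination algorithms.

I know of no published rate for the Monte Carlo myopic strategy.

## 3. Bayesian Formulation

Let $M\ge2$ and $\mathcal X=[0,1]^d$, and let $\gamma$ be the covariate distribution. The $\theta_i$ are independent Gaussian processes. At step $n=0,\dots,N-1$ we choose $(a^n,x^n)$ and observe $\theta_{a^n}(x^n)$ plus independent $\mathcal N(0,\lambda_{a^n})$ noise, where $\lambda_i>0$.

Write $\mathcal F^n$ for the history. Write $\mu_i^n$, $k_i^n$ and $\sigma_i^n$ for the posterior mean, covariance and standard deviation. The final rule is $\hat\imath(v)=\arg\max_i\mu_i^N(v)$. Its opportunity cost is
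$$\mathrm{OC}=\mathbb E\int \mathrm{loss}(v)\,\gamma(dv),\qquad \mathrm{loss}(v)=\max_i\theta_i(v)-\theta_{\hat\imath(v)}(v).$$
Minimizing OC is equivalent to the objective of Zhang (2019).

## 4. Monte Carlo Myopic Strategy

The *rival* of $i$ at $v$ is the alternative $j\ne i$ with the largest posterior mean, with ties broken by index. Put
$$\Delta_i^n(v)=|\mu_i^n(v)-\mu_j^n(v)|,\qquad \tilde\sigma_i^n(v,x)=\frac{k_i^n(v,x)}{\sqrt{k_i^n(x,x)+\lambda_i}}.$$
The rival always satisfies $\Delta_j^n(v)\le\Delta_i^n(v)$. A sample at $(i,x)$ raises the expected value of $\max_a\mu_a(v)$ by
$$h_i^n(v,x)=H\big(|\tilde\sigma_i^n(v,x)|,\Delta_i^n(v)\big),\qquad H(\delta,\Delta)=\mathbb E(\delta Z-\Delta)^+,\quad Z\sim\mathcal N(0,1).$$
The *exact* strategy maximizes $\int h_i^n(v,x)\gamma(dv)$.

The *Monte Carlo* strategy draws, independently for each $i$, a fresh set $\Xi_i^n$ of $K_n$ points from $\gamma$. It forms $G^n(i,x)=\sum_{\xi\in\Xi_i^n}h_i^n(\xi,x)$ and chooses any $(a^n,x^n)$ with
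$$G^n(a^n,x^n)\ge\tfrac12\max_i\max_{x\in\Xi_i^n}G^n(i,x).\tag{1}$$

The strategy is *global* if (1) holds with the maximum over all $x\in\mathcal X$. The schedule is *cyclic* if $K_n$ runs repeatedly through the powers of two in $[1,\sqrt N]$.

## 5. Asymptotic Analysis

Write $A\lessapprox B$ if $A\le(\log N)^CB$ for all large $N$. Constants $c,C>0$ may depend on the model and on $\kappa$ below, but not on $N$. For smoothness $\nu$, define
$$\alpha=\min(\nu,1),\qquad \beta=\frac{\nu}{2\nu+d-\alpha},\qquad \kappa_c=\frac{2\nu}{\alpha(2\nu+d-1)}.$$
For $\nu=\infty$, set $\beta=1/2$ and $\kappa_c=1$. Note that $\kappa_c=2\beta$ whenever $\nu\ge1$.

**Theorem 1 (optimality).**

(i) *Every sampling strategy has $\mathrm{OC}\gtrapprox N^{-2\beta}$.*

(ii) *The Monte Carlo strategy with the cyclic schedule has $\mathrm{OC}\lessapprox N^{-2\beta}$.*

(iii) *If $\nu\le d$, there is $C_0$ such that every fixed $K\le N^\beta/(\log N)^{C_0}$ gives $\mathrm{OC}\lessapprox N^{-\beta}/K$. The largest such $K$ therefore attains the optimal rate.*

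**Theorem 2 (transition).** *Let $K_n=\lceil N^\kappa\rceil$ for all $n$, where $\kappa\ge0$.*

(i) *If $\kappa<\beta$, then $\mathrm{OC}\le N^{-c}$ for large $N$. If $\nu>2$ and the strategy is global, this holds for every $\kappa<\kappa_c$.*

(ii) *If $M\ge3$ and $\kappa>\kappa_c$, then $\mathrm{OC}\ge\exp(-C\sqrt{\log N})$ for large $N$. The same bound holds for the exact strategy.*

Both theorems hold under the following assumptions.

- **(A1)** The prior covariances are stationary, with spectral densities $S_i(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$ for some $\nu>0$. This includes Matérn kernels. Alternatively, all the kernels are Gaussian, and we write $\nu=\infty$.
- **(A2)** The prior means are smooth.
- **(A3)** The density of $\gamma$ is bounded above and away from zero.

For example, take three treatments and four covariates, as in the cancer study of Zhang (2019), with a Matérn-5/2 prior. The optimal rate is $N^{-5/8}$, and about $N^{5/16}$ draws attain it. With $N^\kappa$ draws for any $\kappa>5/8$, no polynomial rate holds.

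The intuition is as follows. One sample moves the posterior mean by about $\sigma^2$, whereas the error in that mean is about $\sigma$. The exact integral is therefore dominated by a layer of width $\sigma^2$ around the estimated decision boundaries, and neglects doubtful regions elsewhere. A small set of draws misses this layer. The strategy then gives priority to large values of $\sigma^2/\Delta$, which allocates samples efficiently.

## 6. Preliminaries

Take $N$ large, and put $L=\log N$ and $\varepsilon=N^{-\beta}$. An event is *negligible* if its probability is $O(N^{-q})$ for every $q$. By Cauchy–Schwarz, such events do not affect our bounds on OC.

Partition $\mathcal X$ into *cells* of side $\ell$. Here $\ell$ is a power of $1/2$ within a factor two of $\varepsilon^{1/\nu}$, or of $1/L$ if $\nu=\infty$. Then
$$N^{-1/2}\le\varepsilon\le C\ell^\alpha,\qquad \ell^{\alpha-d}\lessapprox N\varepsilon^2,\qquad \int_{|\omega|>1/\ell}S_i\le C\varepsilon^2.\tag{2}$$

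**The gain function.** We have $H(\delta,\Delta)=\delta\psi(\Delta/\delta)$, where $\psi(z)=\phi(z)\int_0^\infty ye^{-zy-y^2/2}dy$ and $\phi$ is the standard normal density. Thus $H$ is strictly increasing in $\delta$ and decreasing in $\Delta$. For $z\ge0$ and $m\ge1$,
$$\frac{c\phi(z)}{1+z^2}\le\psi(z)\le\phi(z),\quad H(m\delta,\Delta)\ge mH(\delta,\Delta),\quad H(2\delta,\Delta)\ge e^{3\Delta^2/8\delta^2}H(\delta,\Delta).\tag{3}$$
Also $|\tilde\sigma_i^n(v,x)|\asymp|k_i^n(v,x)|$ and $|\tilde\sigma_i^n(v,x)|\le(1-c)\sigma_i^n(v)$. In particular, one sample reduces a variance by at most a constant factor.

**Variance lower bounds.** For $u$ in the reproducing kernel Hilbert space of $k_i^0$, Cauchy–Schwarz applied to the best linear predictor gives
$$u(v)^2\le\sigma_i^n(v)^2\Big(\|u\|^2+\sum_{m<n:\,a^m=i}u(x^m)^2/\lambda_i\Big).$$
First take $u=k_i^0(\cdot,v)$. Then, for $\nu<\infty$, take a smooth bump of radius $r\le1$, which has $\|u\|^2\le Cr^{-2\nu}$. These choices give
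$$\sigma_i^n(v)^2\ge\frac c{n+1},\qquad \sigma_i^n(v)^2\ge\frac c{r^{-2\nu}+\#\{m<n:|x^m-v|\le r\}}.\tag{4}$$
The same bump shows that exact values at distance at least $r$ from $v$ leave a conditional variance of at least $cr^{2\nu}$.

**Regularity.** The prior standard deviation of $\theta_i(v)-\theta_i(w)$ is at most $C|v-w|^\alpha\log^{1/2}(2+|v-w|^{-1})$, and conditioning only reduces it. Hence $\sigma_i^n$ and $\tilde\sigma_i^n$ are Hölder of order $\alpha/2$, uniformly over histories.

Given $\mathcal F^n$, the field $(\theta_i-\mu_i^n)/\sigma_i^n$ is centered Gaussian with unit variance. Its canonical metric is at most $C\sqrt N|v-w|^{\alpha/2}$. Apply Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor, 2007) to this field, and to increments on dyadic cubes. Outside a negligible event, for all $i,n,v,w$,
$$|\theta_i(v)-\mu_i^n(v)|\le L\sigma_i^n(v),\tag{5}$$
$$|\theta_i(v)-\theta_i(w)|+|\mu_i^n(v)-\mu_i^n(w)|\le L^2\big(|v-w|^\alpha+N^{-2}\big).\tag{6}$$
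All pathwise arguments below take place on this event.

**Counting random events.** Let $\mathcal G^n$ be generated by $\mathcal F^n$ and $\theta$. The draws of step $n$ are independent of $\mathcal G^n$. For events $E_n\in\mathcal G^{n+1}$, the process $\exp\sum(\mathbb P(E_n|\mathcal G^n)/2-1_{E_n})$ is a supermartingale. So, outside a negligible event,
$$\sum_{n<N}\mathbb P(E_n\mid\mathcal G^n)\le2\sum_{n<N}1_{E_n}+2L^2.\tag{7}$$

## 7. Proof of Theorem 1

Throughout this section, $K_n\le N$ is a deterministic schedule.

### Step 1: The set of near ties

Define $g(v)=\min_{i\ne j}|\theta_i(v)-\theta_j(v)|$ and $B(t)=\{g\le t\}$. Put
$$Y=1+\sup_{t\ge N^{-1/2}}\frac{\gamma(B(t))}t,\qquad \bar\varepsilon^{\,2}=\varepsilon^2\Big(1+\frac{\gamma(B(L^3\ell^\alpha))}{\ell^\alpha}\Big).$$
These are functions of $\theta$. They satisfy $Y\le2\sqrt N$, $\bar\varepsilon^{\,2}\lessapprox Y\varepsilon^2$ and $\bar\varepsilon^{\,2}\le C\varepsilon$. If $\nu=\infty$, then $\bar\varepsilon\lessapprox\varepsilon$.

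**Lemma 1.**

(a) *For $t\in[1/N,1]$ and a cube $Q\subset\mathcal X$ of side $r$, we have $\mathbb E[\gamma(B(t)\cap Q)^2]\le CLt^2r^{2d-\alpha}$. Consequently $\mathbb EY^2\lessapprox1$.*

*Outside a negligible event:*

(b) *If $\nu<\infty$, then $\gamma(B(t))\lessapprox t^{\min(1,d/\nu)}$ for all $t\ge1/N$.*

(c) *For all $t\ge\bar\varepsilon$, the number of cells meeting $B(t)$ is $\lessapprox N\bar\varepsilon t$.*

*Proof.* For (a) and (b), it suffices to treat one difference $f=\theta_i-\theta_j$.

(a) The correlation $\varrho$ of $f(v)$ and $f(w)$ satisfies $1+\varrho\ge c$ and $1-\varrho\ge c|v-w|^{2\alpha}$. To see this, restrict the spectral integrals to $|\omega|\le1$ and, for $\nu<1$, to $|\omega|\asymp1/|v-w|$. Therefore
$$\mathbb P(|f(v)|\le t,\ |f(w)|\le t)\le Ct\min(1,t|v-w|^{-\alpha}).$$
Integrate over $Q\times Q$. Summing over dyadic $t$ gives the bound on $\mathbb EY^2$.

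(b) We use the moment method for local times (Pitt, 1978). Condition successively on the values of $f$ at $m$ points, and use the remark after (4). The $m$th moment of $\gamma\{|f|\le t\}$ is then at most
$$\Big(C\sup_{1\le|F|\le m}\int\min\{1,t\operatorname{dist}(v,F)^{-\nu}\}\,dv\Big)^m\le\big(CmL\,t^{\min(1,d/\nu)}\big)^m.$$
Take $m=\lceil L^2\rceil$ and apply Markov's inequality at each dyadic $t\le1$. The claim is trivial for $t>1$.

(c) By (6), a cell meeting $B(t)$ lies in $B(2t)\cup B(L^3\ell^\alpha)$. For $t\ge\varepsilon$ we have $\gamma(B(2t))\lessapprox t\ell^\alpha/\varepsilon$. This is trivial if $t>1/2$ or $\nu=\infty$. Otherwise it follows from (b), since $\min(1,d/\nu)\ge\alpha/\nu$. By (2), the number of cells is
$$\lessapprox\ell^{\alpha-d}\big(t/\varepsilon+\bar\varepsilon^{\,2}/\varepsilon^2\big)\lessapprox N\bar\varepsilon t.\qquad\square$$

### Step 2: A limit on the information gained about a set

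The strategy may sample far from the covariate it is trying to help. We therefore need a bound that allows arbitrary sampling locations. Its proof combines the determinant potential of Srinivas et al. (2010) with a spectral splitting in the spirit of Vakili et al. (2021).

**Lemma 2.** *For any sequence of $N$ sampling decisions and any union $B$ of $J\ge1$ cells,*
$$\sum_{n<N}\ \sup_{v\in B}\frac{\tilde\sigma_{a^n}^n(v,x^n)^2}{\sigma_{a^n}^n(v)^2+\varepsilon^2}\lessapprox J+N\varepsilon^2.$$

*Proof.* The left side depends only on the decisions. We may thus assume a deterministic design, one alternative and mean zero. Let $y$ be the observation vector and $Z_n$ its orthonormal innovations. Then $\tilde\sigma^n(v,x^n)=\mathbb E[\theta(v)Z_n]$.

Split $\theta=\theta^{\rm lo}+\theta^{\rm hi}$ into independent parts with frequencies below and above $1/\ell$. Let $\Pi$ be the orthogonal projection in $L^2(\mathbb P)$ onto the closed span of $\theta^{\rm hi}$. By (2),
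$$\sup_v|\mathbb E[\theta^{\rm hi}(v)Z_n]|\le C\varepsilon\|\Pi Z_n\|.$$
Since $\operatorname{Cov}(y)\succeq\lambda I$,
$$\sum_n\|\Pi Z_n\|^2=\operatorname{tr}\big(\operatorname{Cov}(y)^{-1}\operatorname{Cov}(\Pi y)\big)\le CN\varepsilon^2/\lambda.$$
The high frequencies therefore contribute at most $CN\varepsilon^2$ to the sum.

On each cell, replace $\theta^{\rm lo}$ by its Taylor polynomial of degree $q=\lceil L\rceil$ at the center. The remainder has standard deviation at most $Cd^{(q+1)/2}/(q+1)!\le1/N$, so it contributes $O(1)$.

Write the polynomial as $b(v)^\top W$. The vector $W$ lists the scaled derivatives $\ell^{|j|}\partial^j\theta^{\rm lo}$ at the $J$ centers. It has at most $J(q+1)^d$ entries, each of variance at most $C$, and $|b(v)|\le C$.

Put $\Gamma_n=\varepsilon^2I+\operatorname{Cov}(W|\mathcal F^n)$ and $w_n=\mathbb E[WZ_n]$. Then $\Gamma_{n+1}=\Gamma_n-w_nw_n^\top$. Since $\theta(v)-b(v)^\top W$ has variance at most $C\varepsilon^2$, we also have $b(v)^\top\Gamma_nb(v)\le C(\sigma^n(v)^2+\varepsilon^2)$. Hence
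$$\frac{(b(v)^\top w_n)^2}{\sigma^n(v)^2+\varepsilon^2}\le Cw_n^\top\Gamma_n^{-1}w_n\le C\log\frac{\det\Gamma_n}{\det\Gamma_{n+1}}.$$
The right side telescopes to at most $CJ(q+1)^dL$. $\square$

Call step $n$ *$\eta$-productive* if, for some $v$, the number $\delta=|\tilde\sigma_{a^n}^n(v,x^n)|$ satisfies
$$\sigma_{a^n}^n(v)^2\le L^6\delta,\qquad \delta\ge\eta\max(g(v),\bar\varepsilon).$$
Outside a negligible event, for all $\eta>0$,
$$\#\{\eta\text{-productive steps}\}\lessapprox N\bar\varepsilon/\eta.\tag{8}$$

This is trivial for $\eta<\varepsilon$. Otherwise, sort the steps into $O(L)$ classes $\delta\in[\delta',2\delta')$ with $\delta'\ge\eta\bar\varepsilon\ge\varepsilon^2$. Apply Lemma 2 to the cells meeting $B(2\delta'/\eta)$. Each step of the class contributes at least $\delta'/(2L^6)$. By Lemma 1(c), the total is $\lessapprox N\bar\varepsilon\delta'/\eta$. This proves (8).

### Step 3: What one decision achieves

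Fix a step and omit $n$. Let $(a,x)$ be the decision and $G=G(a,x)>0$ its value. Call a triple $(i,v,x')$ *dominated* if $h_i(v,x')\le2G$. By (1), $(i,\xi,\xi)$ is dominated whenever $\xi\in\Xi_i$.

Call the step *fair* if $(i,\xi,\xi)$ is dominated for every $i$ and every $\xi\in\bigcup_j\Xi_j$. Given $\mathcal G^n$ and the pooled set of draws, the step is fair with probability at least $1/M$. Indeed, take a pair $(i,\xi)$ maximizing $h_i(\xi,\xi)$ over the pool. By exchangeability, $\xi\in\Xi_i$ with probability $1/M$.

For a global strategy, apply the same argument to $\max_{x'}h_i(\xi,x')$. With conditional probability at least $1/M$, every triple $(i,\xi,x')$ with $\xi$ in the pool is dominated. We then call the step *globally fair*.

For $\xi\in\Xi_a$, put
$$\delta_\xi=|\tilde\sigma_a(\xi,x)|,\qquad \Delta_\xi=\Delta_a(\xi),\qquad \pi_\xi=h_a(\xi,x)/G.$$
Call $\xi$ *significant* if its share $\pi_\xi$ is at least $1/(2K)$. The significant draws have total share at least $1/2$. If $\xi$ is significant, $(i,\xi,x')$ is dominated and $\Delta_i(\xi)\le\Delta_\xi$, then
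$$H\big(|\tilde\sigma_i(\xi,x')|,\Delta_\xi\big)\le\frac2{\pi_\xi}H(\delta_\xi,\Delta_\xi),\qquad\text{so}\qquad|k_i(\xi,x')|\le\frac{C\delta_\xi}{\pi_\xi}\tag{9}$$
by (3).

A *leading draw* is a significant draw with $\pi_\xi\ge L^{-5}$ or $\Delta_\xi\ge L\delta_\xi$. A step with no leading draw is *crowded*.

**Lemma 3.** *Let $\xi$ be a leading draw.*

(a) *If $(i,\xi,x')$ is dominated and $\Delta_i(\xi)\le\Delta_\xi$, then $|k_i(\xi,x')|\le L^6\delta_\xi$. In particular, $\sigma_a(\xi)^2\le L^6\delta_\xi$.*

(b) *If $(i,v,v)$ is dominated and $\sigma_i(v)^2\ge\eta\Delta_i(v)$ with $0<\eta\le1$, then $\Delta_\xi\le L\delta_\xi/\eta$.*

*Proof.* (a) If $\pi_\xi\ge L^{-5}$, use (9). If $\Delta_\xi\ge L\delta_\xi$, then $H(2\delta_\xi,\Delta_\xi)\ge4KH(\delta_\xi,\Delta_\xi)$ by (3). The first inequality in (9) then gives $|\tilde\sigma_i(\xi,x')|\le2\delta_\xi$.

(b) By (3) and (4),
$$\frac cNe^{-C/\eta^2}\le h_i(v,v)\le4KH(\delta_\xi,\Delta_\xi)\le CNe^{-\Delta_\xi^2/2\delta_\xi^2}.$$
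Thus $\Delta_\xi^2/\delta_\xi^2\le C/\eta^2+CL\le L^2/\eta^2$. $\square$

At a fair step, part (a) applies both to $a$ and to its rival. By (5), a leading draw then satisfies
$$g(\xi)\le\Delta_\xi+2L^4\sqrt{\delta_\xi}.\tag{10}$$

### Step 4: Crowded steps are rare

**Lemma 4.** *Outside a negligible event, for every $K$, the number of fair, crowded steps with $K_n=K$ is $\lessapprox KY$.*

*Proof.* Consider such a step. By (4) and (9), significant draws have $\delta_\xi\ge cN^{-2}$. Group them by the rival $j$ of $a$, and by dyadic ranges $\delta_\xi\in[\delta,2\delta)$ and $\pi_\xi\in[\pi,2\pi)$. There are $O(L^2)$ groups. One of them therefore contains at least $c/(L^2\pi)\ge cL^3$ draws.

By crowdedness, fairness and (9), each draw $v$ in this group satisfies
$$|\mu_a^n(v)-\mu_j^n(v)|\le2L\delta,\qquad \sigma_a^n(v)^2+\sigma_j^n(v)^2\le V:=C\delta/\pi.\tag{11}$$
It suffices to count steps of one type $(a,j,\delta,\pi)$. By (4), we may assume $V\ge c/N$.

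Say that $v$ is *marked* at step $n$ if $a^n=a$, (11) holds, and $|\tilde\sigma_a^n(v,x^n)|\in[\delta/4,4\delta]$.

*A crowded step marks a large set.* Choose a fixed net of $N^C$ locations, so fine that moving $x$ to its nearest net point changes $\tilde\sigma_a^n(v,x)$ by at most $N^{-3}$. For each net point $x'$, let $E_{x'}$ be the $\mathcal F^n$-measurable set where (11) holds and $|\tilde\sigma_a^n(v,x')|\in[\delta/2,3\delta]$.

By Chernoff's bound, outside a negligible event, every such set at every step contains at most $2K\gamma(E_{x'})+L^2$ points of $\Xi_a^n$. For the net point nearest to $x^n$, the set $E_{x'}$ contains our group and consists of marked points. So the step marks a set of measure at least $c/(KL^2\pi)$.

*A fixed point is seldom marked.* Let $T(v)$ count the marks at $v$. The process $m_n=\mu_a^n(v)-\mu_j^n(v)$ is a martingale. The function $F(m)=\sqrt{m^2+L^2\delta^2}$ is convex and 1-Lipschitz, and $F''\ge c/(L\delta)$ on $[-3L\delta,3L\delta]$. Hence $F(m_n)$ is a submartingale whose drift at each mark is at least $c\delta/L$.

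From any stopping time at which the variance bound in (11) holds, the expected remaining increase of $F(m_n)$ is at most $\sqrt V$. Thus, from any stopping time, the expected number of remaining marks is at most $A=CL\sqrt V/\delta$, and $A\ge1$. Iterating Markov's inequality gives $\mathbb P(T(v)\ge m\lceil 2A+1\rceil)\le2^{-m}$.

By Fubini's theorem and Markov's inequality, outside a negligible event, $T(v)\le CL^2A$ except on a set of measure $N^{-3}$. By (5) and (11), marked points lie in $B(CL\sqrt V)$. Therefore
$$\int T\,d\gamma\lessapprox YV/\delta+N^{-2}.$$
Divide by $c/(KL^2\pi)$ and use $V=C\delta/\pi$. $\square$

### Step 5: A bound on the realized loss

**Proposition 5.** *There is a constant $p$ with the following property. Put $s=L^p\bar\varepsilon$ and $B_0=B(L^5s)$. Outside a negligible event, if some $K$ is used in at least $N/L$ steps and satisfies*
$$K\big(4M\gamma(B_0)+s\big)\le1,\tag{12}$$
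*then $\int\mathrm{loss}\,d\gamma\lessapprox\bar\varepsilon/K$.*

*Proof.* There are at most $L$ candidates for $K$, and (12) depends only on $\theta$. Fix one candidate and consider only the steps that use it. Define
$$U^n=\{v:\sigma_i^n(v)^2\ge s\Delta_i^n(v)\text{ for some }i\}.$$
Call step $n$ *quiet* if $MK\gamma(U^n)\le1/2$.

*There are many quiet steps.* Suppose a step is not quiet. With conditional probability at least $(3/4-e^{-1/2})/M$, some draw lies in $U^n$, no draw lies in $B_0$, and the step is fair.

If this happens and the step is not crowded, take a leading draw $\xi$. Lemma 3(b) and (10) give
$$L^5s<g(\xi)\le L\delta_\xi/s+2L^4\sqrt{\delta_\xi}.$$
This forces $\delta_\xi\ge s^2$, and then $g(\xi)\le3L^4\delta_\xi/s$. The step is therefore $s/(3L^4)$-productive.

By (7), (8) and Lemma 4, the number of steps that are not quiet is at most
$$L^C(N\bar\varepsilon/s+KY+1)\le4NL^{C-p}.$$
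Here we used $K\le1/s\le\sqrt NL^{-p}$ and $Y\le2\sqrt N$. The exponent $C$ does not depend on $p$. Choose $p$ so that at least $N/(2L)$ steps are quiet.

*Large losses leave a visible trace.* Let $D_i(v)=|\theta_i(v)-\max_{j\ne i}\theta_j(v)|$. For $u=2^{m-1}L^4s$, $m=0,1,\dots$, define
$$A^n(u)=\{v:\sigma_i^n(v)\ge u\text{ and }D_i(v)\le4Lu\text{ for some }i\}.$$
These sets decrease in $n$, and they are empty unless $u\le C$.

Let $i^*$ be the true best alternative at $v$. By (5), $\mathrm{loss}(v)\le L(\sigma_{i^*}^N(v)+\sigma_{\hat\imath}^N(v))$. A positive loss is also at least each of $D_{i^*}(v)$, $D_{\hat\imath}(v)$ and $g(v)$. So a loss in $(2Lu,4Lu]$ implies $v\in A^N(u)$, and
$$\int\mathrm{loss}\,d\gamma\le L^5s\,\gamma(B_0)+\sum_u4Lu\,\gamma(A^N(u)).\tag{13}$$

Take $v\in A^n(u)$ with witness $i$. Let $j$ be the rival of $i$, and let $j'$ maximize $\theta_{j'}(v)$ over $j'\ne i$. Let $u'\ge u$ be the largest of their three posterior standard deviations.

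By (5), both $\mu_j^n(v)$ and $\mu_{j'}^n(v)$ are within $Lu'$ of $\theta_{j'}(v)$, and $\mu_i^n(v)$ is within $5Lu'$ of it. These three means include the largest posterior mean. Each of these alternatives therefore has $\Delta^n(v)\le6Lu'$. One of them, call it $i(v)$, satisfies
$$\sigma_{i(v)}^n(v)\ge u,\qquad \sigma_{i(v)}^n(v)^2\ge\frac u{6L}\Delta_{i(v)}^n(v).\tag{14}$$
In particular, $A^n(u)\subset U^n$.

*Quiet steps respond to this trace.* At a quiet step, let $E_n$ be the event that exactly one draw lies in $U^n\cup B_0$, and that this draw $v$ lies in $A^n(u)$ and belongs to $\Xi_{i(v)}^n$. Since $MK\gamma(U^n\cup B_0)\le3/4$,
$$\mathbb P(E_n\mid\mathcal G^n)\ge K\gamma(A^n(u))/4.$$
We claim that on $E_n$ the step is $u/L^8$-productive.

Consider any draw $\xi\ne v$ of the chosen alternative. At $\xi$, that alternative and its rival both have variance below $s\Delta_\xi$. Hence
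$$L^5s<g(\xi)\le\Delta_\xi+2L\sqrt{s\Delta_\xi}.$$
It follows that $\Delta_\xi\ge L^4s$ and $g(\xi)\le2\Delta_\xi$, and that $\delta_\xi\le\sqrt{s\Delta_\xi}\le\Delta_\xi/L^2$. A crowded step has at least $L^5/2$ draws with $\Delta_\xi<L\delta_\xi$. So this step has a leading draw $\xi$.

- If $\xi=v$, then $a^n=i(v)$. Lemma 3(a) gives $\delta_\xi\ge u^2/L^6$, while $\max(g(v),\bar\varepsilon)\le4Lu$.
- If $\xi\ne v$, then Lemma 3(b) and (14) give $\delta_\xi\ge u\Delta_\xi/(6L^2)$, while $\bar\varepsilon\le g(\xi)\le2\Delta_\xi$.

In both cases the claim follows. Now (7) and (8) yield
$$\frac N{2L}\cdot\frac{K\gamma(A^N(u))}4\lessapprox\frac{N\bar\varepsilon}u.$$
Insert this into the $O(L)$ nonzero terms of the sum in (13), and use (12) for the first term. $\square$

### Step 6: The upper bounds

For the cyclic schedule, every power of two up to $\sqrt N$ is used at least $N/L$ times. Take the largest power of two satisfying (12). It is at most $1/s\le\sqrt N$. If it exists, Proposition 5 gives
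$$\int\mathrm{loss}\,d\gamma\lessapprox\bar\varepsilon\,(\gamma(B_0)+s)\lessapprox Y^2\varepsilon^2.$$
The expectation of this is $\lessapprox\varepsilon^2$ by Lemma 1(a).

Since $s\lessapprox\sqrt\varepsilon$, such a $K$ exists unless $\gamma(B_0)>1/(8M)$. For finite $\nu$, that event is negligible by Lemma 1(b). For $\nu=\infty$, we have $s\lessapprox\varepsilon$, so its probability is $\lessapprox\varepsilon^2$ by Lemma 1(a). The loss is at most $CL$ by (5). This proves part (ii).

If $\nu\le d$, Lemma 1(b) gives $Y\lessapprox1$ outside a negligible event. Then (12) holds for every $K\le\varepsilon^{-1}L^{-C_0}$, which proves part (iii).

For any $\nu$ and fixed $K$, failure of (12) requires $K\varepsilon Y^{3/2}\gtrapprox1$. Markov's inequality and Proposition 5 therefore also give
$$\mathrm{OC}\lessapprox K\varepsilon.\tag{15}$$

### Step 7: The lower bound

Consider any strategy. Let $X(v)=\theta_1(v)-\max_{j\ne1}\theta_j(v)$. Given the data and $\theta_2,\dots,\theta_M$, this variable is normal with some mean $m$ and standard deviation $\sigma=\sigma_1^N(v)$. Put $z=|m|/\sigma$. The conditional expected loss is at least
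$$\min(\mathbb EX^+,\mathbb EX^-)=\sigma\psi(z).$$

Suppose $t\le\sigma/L$. If $z\le L$, then (3) bounds the conditional probability of a near tie:
$$t\,\mathbb P(|X|\le t)\le2et^2\phi(z)/\sigma\le C\sigma\psi(z).$$
If $z>L$, this probability is at most $e^{-cL^2}$. Consequently, for $t\le1$,
$$\mathrm{OC}\ge ct\,\mathbb E\,\gamma\{|X|\le t,\ \sigma_1^N\ge Lt\}-e^{-cL^2}.\tag{16}$$
Under the prior, $\mathbb E\,\gamma\{|X|\le t\}\ge c_1t$ for a constant $c_1>0$. If $\nu=\infty$, take $t=cN^{-1/2}/L$ and use (4).

For finite $\nu$, partition $\mathcal X$ into cubes of side $r$. Call a cube *heavy* if more than $r^{-2\nu}$ samples lie within distance $r$ of it. There are at most $CNr^{2\nu}$ heavy cubes. Outside them, (4) gives $\sigma_1^N\ge Lt$ with $t=cr^\nu/L$.

We have $\{|X|\le t\}\subset B(t)$. By Cauchy–Schwarz and Lemma 1(a),
$$\mathbb E\sum_{Q\text{ heavy}}\gamma(B(t)\cap Q)\le Ct\sqrt{LNr^{2\nu+d-\alpha}}.$$
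Choose $r$ with $r^{2\nu+d-\alpha}\asymp1/(NL^2)$. The right side is then below $c_1t/2$, so (16) gives $\mathrm{OC}\gtrapprox\varepsilon^2$. This proves part (i). $\blacksquare$

## 8. Proof of Theorem 2

For $\kappa<\beta$, part (i) follows from (15). For its remaining case, let $\nu>2$ and $\beta\le\kappa<2\beta$. Set $\zeta=(2\beta-\kappa)/3$ and $t=\varepsilon^2N^\zeta$.

### Step 1: Well-explored estimated boundaries are thin

Let $R^n$ be the set of $v$ such that, for some $i\ne j$,
$$|\mu_i^n(v)-\mu_j^n(v)|\le t,\qquad \sup_x|k_i^n(v,x)|\le t,\qquad \sup_x|k_j^n(v,x)|\le t.$$

**Lemma 6.** *With probability at least $1-N^{-c}$, we have $\gamma(R^n)\le tN^\zeta$ for all $n<N$.*

*Proof.* Fix $n$ and a pair $(i,j)$, restrict $R^n$ to that pair, and let $f=\theta_i-\theta_j$. For the analysis only, take about $N^{\zeta/2}$ extra samples of both alternatives at each of about $N^{\zeta/2}$ regular grid points. Let $\bar\mu$ be the resulting posterior mean of $f$.

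For $v\in R^n$, the update of the mean is conditionally normal with variance at most $CN^\zeta t^2$. By Fubini's theorem, outside a negligible event,
$$\gamma(R^n)\le t+\gamma\{|\bar\mu|\le y\},\qquad y=LN^{\zeta/2}t.$$

The extra samples make the posterior standard deviation at most $N^{-c_2}$ everywhere, for some $c_2>0$. Since $\nu>2$, the argument for (5) and (6) also applies to second derivatives. Outside a negligible event, it gives
$$\|f\|_{C^2}+\|\bar\mu\|_{C^2}\le CL,\qquad\|f-\bar\mu\|_\infty\lessapprox N^{-c_2}.$$
Interpolation gives $\|f-\bar\mu\|_{C^1}\lessapprox N^{-c_2/2}$.

Put $w=N^{-\min(c_2/4,\,\zeta/8)}$. If $|f|+|\nabla f|\le w$ somewhere, then $|f|+|\nabla f|\le CLw$ on a set of volume $cw^d$. The expected volume of $\{|f|+|\nabla f|\le CLw\}$ is $\lessapprox w^{d+1}$, because $(f(v),\nabla f(v))$ has a bounded density. Thus $|f|+|\nabla f|>w$ everywhere, except on an event of probability $\lessapprox w$. This event does not depend on $n$.

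Off this event, $|\bar\mu|+|\nabla\bar\mu|\ge w/2$. Suppose $y\le w/4$, and partition $\mathcal X$ into cubes of side about $w/L^2$. On each cube meeting $\{|\bar\mu|\le y\}$, some partial derivative of $\bar\mu$ has constant sign and magnitude at least $cw$. Integrating along that coordinate gives
$$\gamma\{|\bar\mu|\le y\}\lessapprox y/w^2\lessapprox tN^{3\zeta/4}.$$
This bound is trivial if $y>w/4$. Sum over the pairs. $\square$

### Step 2: Polynomial convergence below the transition

Choose $\rho>0$ with $5\rho<\zeta$ and $4d\rho<\beta$. With probability at least $1-N^{-c}$, the conclusion of Lemma 6 holds and $Y\le N^\rho$. Work on this event, and suppose that $\sup_{i,v}\sigma_i^N(v)\ge N^{-\rho}$.

Variances decrease in $n$, and $\Delta_i^n\le CL$ by (5). By Hölder continuity, at every step some $i$ satisfies $(\sigma_i^n)^2\ge N^{-3\rho}\Delta_i^n$ on a set of measure at least $cN^{-2d\rho}$. Also $MK\gamma(R^n)\le CN^{-\zeta}$. So, with conditional probability at least $1/(2M)$, a draw hits that set, no draw hits $R^n$, and the step is globally fair.

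If such a step is not crowded, take a leading draw $\xi$. By Lemma 3, $\Delta_\xi\le LN^{3\rho}\delta_\xi$. Moreover, $\sup_x|k^n(\xi,x)|\le L^6\delta_\xi$ for the chosen alternative and for its rival. Since $\xi\notin R^n$, we get $LN^{3\rho}\delta_\xi>t$.

Put $s'=\varepsilon N^\rho$, so that $\bar\varepsilon\le s'\le N^{-3\rho}$. Then $\delta_\xi\ge s'^2$, and (10) gives $g(\xi)\le3L^4\delta_\xi/s'$. The step is $s'/(3L^4)$-productive. Now (7), (8) and Lemma 4 imply
$$N\lessapprox N\bar\varepsilon/s'+KY\lessapprox N^{1-\rho/2}+N^{1-3\zeta+\rho},$$
which is impossible.

Hence all final standard deviations are below $N^{-\rho}$ with probability at least $1-N^{-c}$. By (5), part (i) follows.

### Step 3: Consistency, uniformly in the number of draws

For part (ii), we first show that
$$\mathbb P\Big(\max_i\sup_{n_0\le n\le N}\|\mu_i^n-\theta_i\|_\infty>1\Big)\longrightarrow0\quad\text{as }n_0\to\infty,\tag{17}$$
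uniformly in $N\ge n_0$ and $K$, and also for the exact strategy.

Fix $A,\eta>0$, and let the constants in this step depend on them. Suppose that $\max_i\|\mu_i^n\|_\infty\le A$ and that $\sigma_i^n(v)>\eta$ for some $i,v$. Then $h_i^n\ge c$ on $O\times O$, for a neighborhood $O$ of $v$ with $\gamma(O)\ge c$.

The fraction of $\Xi_i^n$ in $O$ lies in $[0,1]$ and has mean $\gamma(O)$. It is therefore at least $\gamma(O)/2$ with probability at least $\gamma(O)/2$. In that case (1) gives $G^n(a^n,x^n)/K\ge c$, and so $\sigma_{a^n}^n(x^n)\ge c$. For the exact strategy, this last inequality holds surely.

That inequality can hold at only boundedly many steps. Indeed, $m$ samples of one alternative in a cube of side $r$ leave variance at most $C(r^\alpha+1/m)$ there.

By Doob's inequality, the posterior means ever exceed $A$ in norm with probability at most $\sum_i\mathbb E\|\theta_i\|_\infty/A$. It follows that $\sup_{i,v}\sigma_i^{n_0}(v)\to0$ in probability, uniformly in $N$ and $K$. Dudley's bound gives $\mathbb E\|\theta_i-\mu_i^{n_0}\|_\infty\to0$. Doob's inequality applied to $\mu_i^n-\mu_i^{n_0}$ now proves (17).

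### Step 4: Failure above the transition

The prior has full support among continuous functions. The following configuration therefore has positive probability:

- $|\theta_1|,|\theta_2|<5$ everywhere;
- $\theta_1-\theta_2<-3$ on the face $x_1=0$, and $\theta_1-\theta_2>3$ on the face $x_1=1$;
- $-12<\theta_i<-8$ everywhere, for all $i\ge3$.

By (17), we can fix $n_0$ so that, with probability at least $c$, this configuration occurs and all posterior means stay within $1$ of it from time $n_0$ onward. Work on that event, with $n\ge n_0$. Alternatives 1 and 2 then have the two largest posterior means everywhere. These means cross on every line parallel to the first axis, and $1\le\Delta_3^n\le19$.

Put $\tau=N^{-\alpha\kappa_c}\ge1/N$. On a set of these lines of measure at least $1/2$, we have $(\sigma_1^n)^2\ge c\tau$ along the whole line. For $\nu=\infty$ or $d=1$, this is the first bound in (4). Otherwise take $r=N^{-1/(2\nu+d-1)}$. By Markov's inequality, half the lines have at most $CNr^{d-1}=Cr^{-2\nu}$ samples within distance $r$, and the second bound in (4) applies.

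By (6), each crossing lies in an interval of length $\gtrapprox\tau^{1/\alpha}$ on which $\Delta_1^n\le\tau$. Therefore
$$\gamma\{v:h_1^n(v,v)\ge c\tau\}\gtrapprox N^{-\kappa_c}.$$
Since $\kappa>\kappa_c$, outside a negligible event $\Xi_1^n$ hits this set at every such step. So $G^n(a^n,x^n)/K\ge N^{-C}$.

The exact criterion has the same lower bound. To see this, sample at one of these crossings and integrate over a ball of radius $N^{-C}$ around it.

On the other hand, (3) and $\Delta_3^n\ge1$ give
$$\sup_{v,x}h_3^n(v,x)\le C\exp\big(-c/\|\sigma_3^n\|_\infty^4\big).$$
After time $n_0$, alternative 3 can thus be sampled only while $\|\sigma_3^n\|_\infty^2\ge c/\sqrt L$. One sample reduces a variance by at most a constant factor, and the variance at time $n_0$ is at least $c/(n_0+1)$. Hence $\|\sigma_3^N\|_\infty^2\ge c/\sqrt L$.

By Hölder continuity, the following $\mathcal F^N$-measurable event has probability at least $c$. On a set of measure at least $L^{-C}$, alternative 3 is not selected, $\Delta_3^N\le19$, and $(\sigma_3^N)^2\ge c/\sqrt L$. At each point of that set, the posterior expected loss is at least
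$$H\big(\sigma_3^N(v),19\big)\ge e^{-C\sqrt L}.$$
Integration proves part (ii). $\blacksquare$

## 9. Computation

- Condition (1) can be met by trying the draws themselves as sampling locations.
  - This takes $MK_n^2$ evaluations of the closed-form function $h_i^n$, which is at most $MN$ per step under the cyclic schedule.
  - Theorem 1 thus needs neither quadrature nor nonconvex optimization.
- Any local optimizer, including the stochastic gradient method of Zhang (2019), may propose further locations. Theorem 1 still holds if they are compared with the draws through $G^n$.
- The cyclic schedule does not depend on $\nu$, $d$ or $M$.

## 10. Concluding Remarks

- With a few fresh covariate draws per step, the myopic strategy solves the Bayesian contextual selection problem at the optimal rate, up to logarithmic factors.
- The number of draws controls exploration. For $\nu>2$ and $M\ge3$, the global strategy loses polynomial convergence exactly at the exponent of $K\approx1/\mathrm{OC}^*$.
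- The results assume a correctly specified prior, and the logarithmic factors have not been optimized.
- Three questions remain open here:
  - whether the failure also occurs for $M=2$;
  - where the transition lies for $\nu\le2$;
  - whether a single fixed $K$ attains the optimal rate for $\nu>d$.
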